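# Muon–Adam Training for Overparameterized Neural Networks: A Short Proof of Convergence and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper proves linear convergence for a wide two-layer ReLU network whose hidden matrix is trained by Muon and whose output weights are trained by Adam, with one term in the rate for each optimizer. Its proof treats the optimizers by different methods and joins them through a Lyapunov function. We prove the same theorem with two lemmas and one induction. At the permitted step sizes, both momenta stay close to the gradient computed from the initial Jacobian and the current residual, so one descent inequality covers both updates. The argument gives explicit constants in the rate, shows that the loss is monotone, and removes the hypothesis $\beta_1^2<\beta_2$. It also yields the accompanying generalization bound without Rademacher complexity, with one logarithmic factor in place of three.

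## 1 Introduction

Muon (Jordan et al., 2024) updates matrices, so the remaining parameters of a network are usually left to Adam (Kingma & Ba, 2015). Anonymous (2026), cited below as [MA], analyzes this combination for two-layer ReLU networks. Its main result, Theorem 4.1, gives a linear convergence rate that is the sum of an Adam term and a Muon term. The latter records the effect of finitely many Newton-Schulz iterations.

The obstacle is that a momentum step need not be a descent step. For Adam, [MA] compares successive preconditioners and adds a momentum energy to the loss. For Muon, it bounds the differences of successive gradients and sums them over the training history. It then proves that the augmented loss contracts, and sums the contraction to confine the iterates. This takes nine auxiliary statements and a final induction.

In this paper, we observe that the theorem's step sizes make the separate treatment of Adam unnecessary. The residual changes so slowly that both momenta satisfy the same error bound, and this bound passes directly from one iteration to the next.

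**Contributions.**

- **A short convergence proof.** We prove Theorem 4.1 of [MA] for its full range of widths and step sizes, with both terms of its rate. Each step reduces the residual norm in proportion to its length. This gives the rate and confines the iterates at once. Gram matrices are estimated only at initialization.
- **A short generalization proof.** We derive Theorem 4.2 of [MA] by approximating the network with a linear predictor and comparing two covariance matrices. The convergence proof does not depend on this part.

We use no result of [MA]. The only external inputs are standard concentration inequalities, stated in Appendix C.2.

## 2 Related Work

**Muon and Adam.** The closest work is [MA]. Its Lemma B.3 uses slow variation of the residual to keep the Muon momentum near the current gradient. We take this idea from there, apply it to both optimizers, and measure the error against a fixed Jacobian. Roy & Chakraborty (2026) also transfer alignment from the momentum to the gradient and deduce a decrease of the residual norm. They fix the output weights and bound the time needed to reach a given loss. Gao (2026) proves linear convergence of Adam for wide tanh networks through a Lyapunov function, allowing arbitrary $\beta_1,\beta_2\in[0,1)$ and larger steps than ours. That proof also uses the fact that Adam's preconditioner is within a factor of two of a scalar at large width. Neither of these two papers treats joint training. Our Newton-Schulz estimates are those of Kim & Oh (2026) and [MA], and we reprove them.

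**Convergence of overparameterized neural networks.** Counting changed activations near initialization is standard (Du et al., 2019), and our count follows the one in [MA]. Paying for path length with the decrease of the residual norm is the method of Oymak & Soltanolkotabi (2019) for gradient descent.

**Generalization.** Bounds involving an inverse Gram matrix appear in Arora et al. (2019). The proof in [MA] splits the output weights along a moving feature space and applies localized Rademacher bounds. We keep the splitting but fix the space. Our statistical tool is a covariance comparison familiar from ridge regression (Hsu et al., 2014), proved by the matrix Chernoff bound as in Zanette & Wainwright (2022).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. Constants hidden by $\lesssim$ and $\gtrsim$ may depend on the label bound and on the fixed optimizer parameters $\varepsilon_0,\beta,\beta_1,\kappa,K$. As in [MA], they do not depend on $n,d,m,\delta$, the Gram eigenvalues, the sample, or the iteration.

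### 3.1 Problem Setup

Let $\sigma(z)=\max\{z,0\}$, with the convention $\sigma'(0)=0$. For $\Theta=(W,a)\in\mathbb R^{m\times d}\times\mathbb R^m$, where $W$ has rows $w_j^\top$, set
$$
f_\Theta(x)=\frac{a^\top\sigma(Wx)}{\sqrt m},\qquad \mathcal L(\Theta)=\frac1{2n}\sum_{i=1}^n\big(f_\Theta(x_i)-y_i\big)^2 .
$$
All data satisfy $\|x\|=1$ and $|y|\le Y$, where $Y\ge1$. When the sample is drawn i.i.d. from $\mathcal D$, the population loss is $\mathcal L_{\mathcal D}(\Theta)=\frac12\mathbb E_{\mathcal D}(f_\Theta(x)-y)^2$.

### 3.2 Joint Muon–Adam Training

Fix $\beta,\beta_1,\beta_2\in[0,1)$ and $\varepsilon_0,\gamma,\eta>0$. Let $g_t=\nabla_a\mathcal L(\Theta_t)$ and $G_t=\nabla_W\mathcal L(\Theta_t)$. All moving averages are zero at time $-1$.

**Adam.** With operations taken coordinatewise,
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{2},
$$
$$
\widehat m_t=\frac{m_t}{1-\beta_1^{t+1}},\qquad \widehat v_t=\frac{v_t}{1-\beta_2^{t+1}},\qquad a_{t+1}=a_t-\frac{\gamma\,\widehat m_t}{\sqrt{\widehat v_t}+\varepsilon_0}.
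$$

**Muon.** The hidden matrix follows
$$
M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta\sqrt{2\mathcal L(\Theta_t)}\,Q_K(M_t).
$$
Here $\kappa\ge1$ and $K\ge0$ are integers, $Q_K(0)=0$, and for $M\neq0$,
$$
Q_0=\frac M{\|M\|},\qquad Q_{k+1}=P_\kappa(Q_kQ_k^\top)Q_k,\qquad P_\kappa(s)=\sum_{j=0}^\kappa\binom{2j}j\frac{(1-s)^j}{4^j}.
$$
Let $\mathcal B=P_\kappa(0)^K\ge1$. With $s_i$ the nonzero singular values of $M/\|M\|$, define
$$
\Phi(M)=\Phi_{\kappa+1,K}(M)=\sum_i s_i\sqrt{1-(1-s_i^2)^{(\kappa+1)^K}},\qquad \Phi(0)=0.
$$

### 3.3 Gram Matrices and Initialization

For $u\sim\mathcal N(0,I_d)$, define
$$
(\mathbf K_a)_{ik}=\mathbb E\big[\sigma(u^\top x_i)\sigma(u^\top x_k)\big],\qquad
(\mathbf K_W)_{ik}=\mathbb E\big[x_i^\top x_k\,\mathbf 1\{u^\top x_i>0,\ u^\top x_k>0\}\big].\tag{1}
$$
Both matrices are positive semidefinite with diagonal entries $1/2$. Their smallest eigenvalues are denoted by $\lambda_a$ and $\lambda_W$.

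**Assumption 3.1.** $\lambda_0:=\min\{\lambda_a,\lambda_W\}>0$.

**Assumption 3.2.** The width $m$ is even. For $j\le m/2$, we have $w_{0,2j-1}=w_{0,2j}=u_j$ and $a_{0,2j-1}=-a_{0,2j}=\xi_j$. The vectors $u_j\sim\mathcal N(0,I_d)$ and the uniform signs $\xi_j$ are independent.

In particular, $f_{\Theta_0}\equiv0$.

## 4 Main Results

The two theorems are numbered as in [MA]. Write $\bar\beta=\max\{\beta,\beta_1\}$.

### 4.1 Convergence Analysis of Muon–Adam Training

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, let $\delta\in(0,1)$, and suppose*
$$
\max\Big\{\frac\gamma{\varepsilon_0},\ \eta\mathcal B\Big\}\le\frac{1-\bar\beta}{1152}\sqrt{\frac{\lambda_0}{\mathcal Bn}},
\qquad
m\gtrsim\frac{n^4}{\lambda_0^4}+\frac{n^2}{\lambda_0^2}\log\frac{2n}\delta .\tag{2}
$$
*With probability at least $1-\delta$ over the initialization, $\mathcal L(\Theta_T)$ is nonincreasing in $T$, and for all $T\ge0$,*
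$$
\mathcal L(\Theta_T)\le\mathcal L(\Theta_0)\exp\left[-\frac{\gamma\lambda_a}{18\,\varepsilon_0n}\,T-\frac\eta3\sqrt{\frac{\lambda_W}n}\sum_{t=0}^{T-1}\Phi_{\kappa+1,K}(M_t)\right].\tag{3}
$$

The proof is in Appendix A. The statement contains Theorem 4.1 of [MA], as we now check.

**Step sizes.** In [MA], both $\gamma/\varepsilon_0$ and $\eta\mathcal B$ are at most a sufficiently small multiple of $\sqrt{\lambda_0/n}/(1+\sqrt{\mathcal B})$. This is the first condition in (2), since $\sqrt{\mathcal B}\le1+\sqrt{\mathcal B}\le2\sqrt{\mathcal B}$. We need no relation between $\beta_1$ and $\beta_2$.

**Network width.** The requirement in [MA] is $m\gtrsim n^4\lambda_0^{-4}\log^2(n/(\lambda_0\delta))$. It implies the second condition in (2), since $\lambda_0\le1/2$. The width constant depends on $\varepsilon_0$ and $\mathcal B$ in both papers; see (B.37) and (B.38) there.

**Contributions of Adam and Muon.** Both terms of (3) have the form claimed in [MA]. The hidden coefficient of the Adam term there has order $1/(1+\varepsilon_0)$, while ours is $1/(18\varepsilon_0)$.

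### 4.2 Generalization

Let $\mathbf y=(y_1,\dots,y_n)^\top$ and $\mathfrak C_a=\mathbf y^\top\mathbf K_a^{-1}\mathbf y$.

**Theorem 4.2.** *Let Assumption 3.2 hold, let $\delta\in(0,1)$ and $\lambda\in(0,1/2]$, and suppose that an i.i.d. sample from $\mathcal D$ has $\lambda_0\ge\lambda$ with probability at least $1-\delta/3$. Assume (2) with $\lambda$ in place of $\lambda_0$, together with $m\ge2d$ and $\eta\lesssim\gamma(\lambda/n)^{3/2}$. With probability at least $1-\delta$ over the sample and the initialization, for all $T\ge0$,*
$$
\mathcal L_{\mathcal D}(\Theta_T)\lesssim\left[\frac{\mathcal L(\Theta_T)}\lambda+\frac{1+\mathfrak C_a}n\right]\log\frac{2m}\delta .\tag{4}
$$

These hypotheses cover the widths and step sizes of Theorem 4.2 in [MA], whose small constants are specified in its Proposition C.1. The logarithmic factor there is $\log^3((n+d)m/(\lambda\delta))$. The proof is in Appendix B.

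## 5 Conclusion

Under the hypotheses of [MA], joint Muon–Adam training is a descent method, and one estimate controls both momenta. This shortens the proofs of its convergence and generalization theorems. Our argument relies on step sizes of order at most $\sqrt{\lambda_0/n}$, which those theorems already assume. It does not reduce the quartic dependence of the width on $n$.

# Appendix

## A Proofs of Convergence Results

Lemma A.1 contains all the probability. The rest of the proof is a deterministic induction, which also uses the Newton-Schulz bounds in Lemma C.1.

### A.1 Local Jacobian Bounds

Let $r(\Theta)=n^{-1/2}(f_\Theta(x_i)-y_i)_{i=1}^n$. For a block $b\in\{a,W\}$, let $J_b(\Theta)$ be the Jacobian of $r$ in that block, with $W$ regarded as a vector. The $i$-th rows of $J_a(\Theta)$ and $J_W(\Theta)$ are, respectively,
$$
\frac{\sigma(Wx_i)}{\sqrt{mn}}\qquad\text{and}\qquad\frac{\big(a_j\mathbf 1\{w_j^\top x_i>0\}\,x_i\big)_{j=1}^m}{\sqrt{mn}} .\tag{A.1}
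$$
Thus $\mathcal L=\frac12\|r\|^2$ and $\nabla_b\mathcal L(\Theta)=J_b(\Theta)^\top r(\Theta)$. Abbreviate $J_b=J_b(\Theta_0)$, and set
$$
\mu_b=\frac13\sqrt{\frac{\lambda_b}n},\qquad \theta=\frac{\min\{\mu_a,\mu_W\}}{16\sqrt{\mathcal B}},\qquad R=\frac Y\theta,
$$
$$
\mathcal T=\{\Theta:\|a-a_0\|+\|W-W_0\|\le R\}.
$$

**Lemma A.1.** *Under the hypotheses of Theorem 4.1, with probability at least $1-\delta$, the following hold for both blocks $b$, all $\Theta\in\mathcal T$, and all $z\in\mathbb R^n$:*

*(i) $\mathbf K_b/(2n)\preceq J_bJ_b^\top\preceq I$, and hence $2\mu_b\|z\|\le\|J_b^\top z\|\le\|z\|$;*

*(ii) $\|J_b(\Theta)-J_b\|_{\rm op}\le\theta$;*

*(iii) $\|J_a(\Theta)^\top z\|_\infty\le\varepsilon_0\|z\|/R$.*

*Proof.* Let $\tau=\theta^2/9$ and $H=\sqrt{2\log(2mn/\delta)}$. The width condition reads $m\gtrsim\theta^{-8}+\theta^{-4}\log(2n/\delta)$. With a large enough constant, it gives
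$$
m\ge R^2/\tau^3,\qquad 6n^2e^{-cm\tau^2/2}\le\delta/2,\qquad (H+R)/\sqrt m\le\varepsilon_0/R .\tag{A.2}
$$
Here $c$ is the constant in Bernstein's inequality (F1), and the last bound uses $\log m\le\sqrt m$.

Consider the $2n^2$ functions of $u$ whose expectations appear in (1), and the $n$ functions $\mathbf 1\{|u^\top x_i|\le\tau\}$. Each is bounded in absolute value by $1$ or by $\frac12[(u^\top x_i)^2+(u^\top x_k)^2]$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$ for a standard normal $Z$, convexity shows that (F1) applies to each. With probability at least $1-\delta/2$, all their averages over $u_1,\dots,u_{m/2}$ are therefore within $\tau$ of their means. By the Gaussian tail bound, also $\max_{i,j}|u_j^\top x_i|\le H$ with probability at least $1-\delta/2$. Assume both events.

(i) Every entry of $nJ_bJ_b^\top-\mathbf K_b$ is at most $\tau$ in absolute value. Hence $\|J_bJ_b^\top-\mathbf K_b/n\|_{\rm op}\le\tau\le\mu_b^2$. The eigenvalues of $\mathbf K_b/n$ lie in $[9\mu_b^2,1/2]$, which gives the claim.

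(ii) If the activation of neuron $j$ at $x_i$ differs between $\Theta$ and $\Theta_0$, then $|w_{0,j}^\top x_i|\le\tau$ or $\|w_j-w_{0,j}\|>\tau$. Since $\mathbb P(|Z|\le\tau)\le\tau$, the fraction of such neurons is at most $2\tau+R^2/(m\tau^2)\le3\tau$. By (A.1) and $|a_{0,j}|=1$, every row of $\sqrt n\,(J_b(\Theta)-J_b)$ has norm at most
$$
R/\sqrt m+\sqrt{3\tau}\le3\sqrt\tau=\theta .
$$
So even the Frobenius norm of $J_b(\Theta)-J_b$ is at most $\theta$.

(iii) Every column of $J_a(\Theta)$ has norm at most $(H+R)/\sqrt m\le\varepsilon_0/R$. ∎

### A.2 Proof of Theorem 4.1

Work on the event of Lemma A.1 and write $r_t=r(\Theta_t)$, so that $\|r_0\|\le Y$. If $r_0=0$, the iterates never move and there is nothing to prove. Assume $r_0\ne0$.

Denote the two steps and their total length by
$$
U_t^a=a_t-a_{t+1},\qquad U_t^W=W_t-W_{t+1},\qquad \ell_t=\|U_t^a\|+\|U_t^W\| .
$$
The corrected momenta $p_t^a=\widehat m_t$ and $p_t^W=M_t/(1-\beta^{t+1})$ both satisfy
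$$
p_0^b=J_b^\top r_0,\qquad p_{t+1}^b=\omega\,p_t^b+(1-\omega)\,J_b(\Theta_{t+1})^\top r_{t+1},\qquad 0\le\omega\le\bar\beta .\tag{A.3}
$$
Indeed, $\omega=\beta(1-\beta^{t+1})/(1-\beta^{t+2})$ for Muon, and the same formula with $\beta_1$ holds for Adam.

We prove by induction on $t$ that $r_t\neq0$ and
$$
\|p_t^b-J_b^\top r_t\|\le2\theta\|r_t\|\quad\text{for both blocks},\tag{A.4}
$$
$$
\theta\ell_k\le\|r_k\|-\|r_{k+1}\|\quad\text{for all }k<t.\tag{A.5}
$$
These claims hold at $t=0$. Assume them at $t$. Summing (A.5) gives
$$
\sum_{k<t}\ell_k\le R-\|r_t\|/\theta .\tag{A.6}
$$
For every $k\le t$, we thus have $\Theta_k\in\mathcal T$ and $\|r_k\|\le Y$, and Lemma A.1(iii) gives $\|g_k\|_\infty\le\theta\varepsilon_0$. Since $\widehat v_t$ is a convex combination of $g_0^2,\dots,g_t^2$,
$$
\big\|\sqrt{\widehat v_t}\big\|_\infty\le\theta\varepsilon_0\le\varepsilon_0 .\tag{A.7}
$$

**Step 1: Both updates are short and aligned with their momenta.** By (A.4) and Lemma A.1(i),
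$$
\mu_b\|r_t\|\le\|p_t^b\|\le2\|r_t\| .\tag{A.8}
$$
Let $q_b=\langle p_t^b,U_t^b\rangle/\|p_t^b\|$ be the component of the step along its momentum. By (A.7), Adam multiplies each coordinate of $p_t^a$ by a number in $[\gamma/(2\varepsilon_0),\gamma/\varepsilon_0]$. Therefore
$$
q_a\ge\frac{\gamma\mu_a}{2\varepsilon_0}\|r_t\|,\qquad \|U_t^a\|\le2q_a,\qquad \|U_t^a\|\le\frac{2\gamma}{\varepsilon_0}\|r_t\| .\tag{A.9}
$$
For Muon, $U_t^W=\eta\|r_t\|Q_K(M_t)$, and $p_t^W$ is a positive multiple of $M_t$. Lemma C.1 gives
$$
q_W\ge\eta\,\Phi(M_t)\|r_t\|,\qquad \|U_t^W\|\le\sqrt{\mathcal B}\,q_W,\qquad \|U_t^W\|\le\eta\mathcal B\|r_t\| .\tag{A.10}
$$
The step size condition says that $\gamma/\varepsilon_0$ and $\eta\mathcal B$ are at most $(1-\bar\beta)\theta/24$. Together with the definition of $\theta$, the last two displays yield
$$
\Gamma_t:=\mu_aq_a+\mu_Wq_W\ge8\theta\ell_t,\qquad \ell_t\le\tfrac18(1-\bar\beta)\theta\|r_t\| .\tag{A.11}
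$$

**Step 2: The residual decreases.** Since $\ell_t\le\|r_t\|/\theta$, (A.6) shows that $\Theta_{t+1}\in\mathcal T$. The segment from $\Theta_t$ to $\Theta_{t+1}$ then lies in $\mathcal T$. Along it, $r$ is continuous and piecewise polynomial, with derivative $-\sum_bJ_b(\Theta)U_t^b$ at all but finitely many points. (A preactivation that vanishes on the whole segment contributes zero to both expressions.) Let $\Delta=r_{t+1}-r_t$. Integrating and using Lemma A.1(ii), we obtain
$$
\Big\|\Delta+\sum_bJ_bU_t^b\Big\|\le\theta\ell_t,\qquad\text{so}\qquad \|\Delta\|\le2\ell_t\le\tfrac14(1-\bar\beta)\theta\|r_t\| .\tag{A.12}
$$
Applying (A.12), (A.4) and (A.8) in turn gives
$$
\begin{aligned}
\langle r_t,\Delta\rangle&\le-\sum_b\langle J_b^\top r_t,U_t^b\rangle+\theta\ell_t\|r_t\|\\
&\le-\sum_b\|p_t^b\|\,q_b+3\theta\ell_t\|r_t\|\ \le\ (-\Gamma_t+3\theta\ell_t)\|r_t\| .
\end{aligned}
$$
Also $\frac12\|\Delta\|^2\le\theta\ell_t\|r_t\|$ by (A.12). Hence
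$$
\begin{aligned}
\|r_{t+1}\|&\le\frac{\|r_t\|^2+\|r_{t+1}\|^2}{2\|r_t\|}=\|r_t\|+\frac{\langle r_t,\Delta\rangle+\frac12\|\Delta\|^2}{\|r_t\|}\\
&\le\|r_t\|-\Gamma_t+4\theta\ell_t\ \le\ \|r_t\|-\tfrac12\Gamma_t ,
\end{aligned}\tag{A.13}
$$
where the last inequality uses (A.11). Since $\Gamma_t/2\ge\theta\ell_t$, this proves (A.5) for $k=t$.

**Step 3: The momentum bound persists.** By (A.12), $\|r_{t+1}\|\ge\|r_t\|/2>0$, and so $2\|\Delta\|\le(1-\bar\beta)\theta\|r_{t+1}\|$. Subtract $J_b^\top r_{t+1}$ from the recursion (A.3). Using (A.4), Lemma A.1(i) and (ii), and then $\|r_t\|\le\|r_{t+1}\|+\|\Delta\|$, we get
$$
\begin{aligned}
\|p_{t+1}^b-J_b^\top r_{t+1}\|&\le\omega\big(2\theta\|r_t\|+\|\Delta\|\big)+(1-\omega)\theta\|r_{t+1}\|\\
&\le(1+\bar\beta)\theta\|r_{t+1}\|+2\|\Delta\|\ \le\ 2\theta\|r_{t+1}\| .
\end{aligned}
$$
This is (A.4) at $t+1$, and the induction is complete.

Finally, insert the lower bounds on $q_a$ and $q_W$ from (A.9) and (A.10) into (A.13). For every $t\ge0$,
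$$
\|r_{t+1}\|\le\Big(1-\frac{\gamma\mu_a^2}{4\varepsilon_0}-\frac{\eta\mu_W}2\,\Phi(M_t)\Big)\|r_t\| .\tag{A.14}
$$
Applying $1-x\le e^{-x}$, squaring, and multiplying over $t<T$ gives (3). ∎

## B Proofs of Generalization Results

*Proof of Theorem 4.2.* Let $\nu=\sqrt{\lambda/n}$ and $\varphi(x)=\sigma(W_0x)/\sqrt m$. With probability at least $1-2\delta/3$, we have $\lambda_0\ge\lambda$ and the conclusions of Lemma A.1, applied with $\delta/3$. Work on this event, where the estimates of Appendix A are available. Let $T$ be arbitrary and put $\alpha=a_T-a_0$.

**Step 1: The network is close to a linear predictor.** Summing (A.14) gives $\gamma\sum_t\|r_t\|\le4\varepsilon_0Y/\mu_a^2\lesssim\nu^{-2}$. Since $\eta\lesssim\gamma\nu^3$, (A.10) yields $\|W_t-W_0\|\lesssim\nu$ for all $t$. Pairing gives $a_0^\top\varphi\equiv0$, and $\|a_T\|\le\sqrt m+R\le2\sqrt m$ by (A.2). Thus, for every unit vector $x$,
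$$
|f_{\Theta_T}(x)-\alpha^\top\varphi(x)|\le\frac{\|a_T\|\,\|W_T-W_0\|}{\sqrt m}\lesssim\nu .\tag{B.1}
$$

**Step 2: The linear predictor has small norm.** Let $\Pi$ be the orthogonal projection onto the row space of $J_a$. By (B.1), $J_a\alpha=\mathbf y/\sqrt n+r_T+e$ with $\|e\|\lesssim\nu$. Lemma A.1(i) gives
$$
\|\Pi\alpha\|^2=(J_a\alpha)^\top(J_aJ_a^\top)^{-1}J_a\alpha\le2n\,(J_a\alpha)^\top\mathbf K_a^{-1}J_a\alpha\lesssim\mathfrak C_a+\frac n\lambda\mathcal L(\Theta_T)+1 .
$$
For the other component, recall that $\alpha=-\sum_{t<T}U_t^a$. By (A.7), $\|U_t^a-\gamma\widehat m_t/\varepsilon_0\|\le\theta\ell_t$, and these errors sum to at most $Y$ by (A.5). The weight of $g_k$ in $\widehat m_t$ is at most $\beta_1^{t-k}$. Since $(I-\Pi)J_a^\top=0$, (A.1) also gives
$$
\|(I-\Pi)g_k\|\le\|J_a(\Theta_k)-J_a\|_{\rm op}\|r_k\|\le\frac{\|W_k-W_0\|}{\sqrt m}\|r_k\|\lesssim\frac{\nu\|r_k\|}{\sqrt m}.
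$$
Consequently,
$$
\|(I-\Pi)\alpha\|\le Y+\frac{\gamma}{\varepsilon_0(1-\beta_1)}\sum_k\|(I-\Pi)g_k\|\lesssim1+\frac1{\nu\sqrt m}\lesssim1 .
$$
Adding the two components, we obtain
$$
\|\alpha\|^2\lesssim1+\mathfrak C_a+\frac n\lambda\mathcal L(\Theta_T).\tag{B.2}
$$

**Step 3: From the sample to the population.** Apply (F2) to the matrix with rows $u_j^\top$, taking $N=m/2\ge d$ and $s=\sqrt N$. Except with probability $e^{-m/4}\le\delta/6$, we have $\|W_0\|_{\rm op}\le3\sqrt m$, and hence $\|\varphi(x)\|\le3$.

Given such a $W_0$, the vectors $(\varphi(x_i),y_i)\in\mathbb R^{m+1}$ are i.i.d. with squared norm at most $9+Y^2$. Apply Lemma C.2 to them with failure probability $\delta/6$. None of our events depends on $T$, and their failure probabilities sum to at most $\delta$. Evaluating the matrix inequality at the vector $(\alpha,-1)$ gives
$$
\mathbb E_{\mathcal D}\big(\alpha^\top\varphi(x)-y\big)^2\lesssim\frac1n\sum_{i=1}^n\big(\alpha^\top\varphi(x_i)-y_i\big)^2+\frac{1+\|\alpha\|^2}n\log\frac{2m}\delta .
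$$
By (B.1), we may replace $\alpha^\top\varphi$ by $f_{\Theta_T}$ on both sides, at the cost of a constant factor and an additive term of order $\nu^2\le1/n$. Substituting (B.2) proves (4). ∎

## C Technical Lemmas

### C.1 Newton-Schulz Iterations

**Lemma C.1.** *For $M\ne0$, let $Q=Q_K(M)$ and $\chi=\langle M,Q\rangle/\|M\|$. Then*
$$
\chi\ge\Phi(M)\ge1,\qquad \|Q\|\le\sqrt{\mathcal B}\,\chi,\qquad \|Q\|\le\mathcal B .
$$

*Proof.* The polynomial $P_\kappa(1-z)$ truncates the series of $(1-z)^{-1/2}$, whose coefficients are positive. Its square therefore has coefficients in $[0,1]$, equal to $1$ through degree $\kappa$. It follows that
$$
1-z^{\kappa+1}\le(1-z)P_\kappa(1-z)^2\le1\qquad(0\le z\le1).
$$
One iteration keeps the singular vectors and sends a singular value $s\in[0,1]$ to $s'=sP_\kappa(s^2)\le P_\kappa(0)s$. Taking $z=1-s^2$ gives $0\le1-s'^2\le(1-s^2)^{\kappa+1}$. After $K$ iterations, $s_i$ has become a value $h_i$ with
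$$
s_i\le\sqrt{1-(1-s_i^2)^{(\kappa+1)^K}}\le h_i\le\mathcal Bs_i .
$$
Since $\sum_is_i^2=1$, we get $\chi=\sum_is_ih_i\ge\Phi(M)\ge1$ and $\|Q\|\le\mathcal B$. Also $\|Q\|^2=\sum_ih_i^2\le\mathcal B\chi\le\mathcal B\chi^2$. ∎

### C.2 Concentration Inequalities

Besides the Gaussian tail bound $\mathbb P(|Z|>s)\le2e^{-s^2/2}$, we use three published inequalities. Theorem 4.1 needs only the first.

**(F1) Bernstein's inequality** (Vershynin, 2018, Corollary 2.8.3, after centering). There is an absolute constant $c>0$ with the following property. If $\zeta_1,\dots,\zeta_N$ are i.i.d. with $\mathbb Ee^{|\zeta_1|/4}\le2$, and $0<\tau\le1$, then
$$
\mathbb P\Big(\Big|\frac1N\sum_j\zeta_j-\mathbb E\zeta_1\Big|>\tau\Big)\le2e^{-cN\tau^2}.
$$

**(F2) Gaussian matrices** (Davidson & Szarek, 2001, Theorem II.13). For $s>0$, an $N\times d$ matrix of independent standard normal entries has operator norm at most $\sqrt N+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$.

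**(F3) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $A_1,\dots,A_n$ be i.i.d. symmetric $N\times N$ matrices with $0\preceq A_i\preceq LI$ and $\mathbb EA_i=I$. Then $\frac1n\sum_iA_i\succeq I/2$ with probability at least $1-Ne^{-n/(8L)}$.

**Lemma C.2.** *Let $z_1,\dots,z_n\in\mathbb R^N$ be i.i.d. with $\|z_i\|^2\le V$. Set $\Sigma=\mathbb Ez_1z_1^\top$ and $\rho=16V\log(N/\delta)/n$. With probability at least $1-\delta$,*
$$
\Sigma\preceq\frac2n\sum_{i=1}^nz_iz_i^\top+\rho I .
$$

*Proof.* If $\rho\ge V$, then already $\Sigma\preceq\rho I$. Otherwise apply (F3) to
$$
A_i=(\Sigma+\rho I)^{-1/2}(z_iz_i^\top+\rho I)(\Sigma+\rho I)^{-1/2},
$$
with $L=2V/\rho$. With probability at least $1-\delta$, this gives $\frac1n\sum_iz_iz_i^\top+\rho I\succeq\frac12(\Sigma+\rho I)$, which is the claim. ∎
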